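\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\xparagraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\n}[1]{\overline{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XOR}{\mathrm{XOR}}
\newcommand{\rH}{\widetilde{H}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\syn}{syn}
\DeclareMathOperator{\sem}{sem}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lit}{Lit}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\bl}{bl}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\title{Symmetry-Preserving Encodings of Parity\\ Have Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
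\maketitle

\begin{abstract}
Symmetry detection in SAT sees only the symmetries that are present in the syntax of a formula.
One may hope that a good enough preprocessor, free to add variables, can keep a formula small while making all of its symmetry syntactic.
We prove unconditionally that this is impossible.

For large $n$, every CNF encoding of $x_1\oplus\dots\oplus x_n=0$ in which all symmetries of the constraint extend to syntactic symmetries has size at least $2^{0.3n}$.
We assume nothing about the auxiliary variables or about how symmetries act on them.
Moreover, there are CNF formulas of size $s$ and width $O(\log s)$ for which every encoding that makes all semantic symmetries syntactic has size $s^{\Omega(\log s/\log\log s)}$.
At this width, size $s^{O(\log s)}$ always suffices.

Both bounds follow from a new theorem on automorphism groups of graphs.
It also gives a dichotomy, linear versus exponential, for the graphs needed to model a group of fully interchangeable rows of fixed length.
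Finally, it shows that for large $k$ the alternating group of degree $k$ is not a quotient of the automorphism group of any graph with fewer than $2^{k/7}$ vertices.
\end{abstract}

\section{Introduction}
The standard way to find symmetries of a SAT instance is to turn it into a graph and compute the automorphism group of that graph \cite{CGLR96,DBBD16}.
This yields the \emph{syntactic} symmetries, which map the set of clauses to itself.
What a solver may soundly exploit is the larger group of \emph{semantic} symmetries, which map the set of solutions to itself.
How much of the second group is visible in the first depends on how the formula is written.

Anders \cite{And22} studied what preprocessing does to this picture.
He showed that common simplifications can both destroy syntactic symmetry and reveal hidden symmetry, and he designed a preprocessor that is guaranteed to preserve it.
His framework covers transformations that introduce no variables.
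Two of the directions he leaves open are to uncover hidden symmetry systematically, and to analyze techniques that do add variables, such as bounded variable addition \cite{MHB12}.

Adding variables changes the question considerably, since a formula can then be replaced by an arbitrary \emph{encoding} of it.
There is good reason to expect that symmetry now becomes cheap.
For example, every graph property in NP has a polynomial-size encoding in which all vertex permutations are syntactic symmetries: as in Fagin's theorem \cite{Fag74}, the auxiliary variables guess an ordering of the vertices, and the rest of the encoding works on the ordered copy.
So does every constraint with a small encoding have a small encoding that shows all of its symmetry?

Consider the parity constraint $x_1\oplus\dots\oplus x_n=0$.
Its $2^{n-1}n!$ symmetries permute the variables and negate an even number of them.
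The usual chain of partial sums keeps the negations.
Guessing an ordering keeps the permutations.
The direct encoding keeps both, but it has $2^{n-1}$ clauses (see Table~\ref{tab:xor}).
We show that exponential size is unavoidable.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}\hline
encoding & size & symmetries that extend syntactically\\\hline
chain of partial sums & $O(n)$ & all even negations\\
guessed ordering (Theorem~\ref{thm:price}) & $O(n^4)$ & all permutations\\
direct & $O(n2^n)$ & the whole group\\\hline
arbitrary (Theorem~\ref{thm:xor}) & $<2^{0.3n}$ & never the whole group\\
arbitrary (Theorem~\ref{thm:xor}) & $<2^{n/4}$ & at most a $2^{-n/4}$ fraction of the group\\\hline
\end{tabular}
\caption{Encodings of $x_1\oplus\dots\oplus x_n=0$, for large $n$.}\label{tab:xor}
\end{table}

\xparagraph{Contribution.}
We prove lower bounds that hold for every re-encoding, however it is computed.
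Throughout, $n$ and $k$ are sufficiently large.
\begin{enumerate}
\item \emph{Preserving symmetry can have an exponential price.}
An encoding of parity that keeps all its symmetries has size at least $2^{0.3n}$.
Below size $2^{n/4}$, all but an exponentially small fraction of them are lost (Theorem~\ref{thm:xor}).

\item \emph{Hidden symmetry cannot always be uncovered in polynomial size.}
There are CNF formulas of size $s$ and width $O(\log s)$ such that making all semantic symmetries syntactic requires size $s^{\Omega(\log s/\log\log s)}$, even with auxiliary variables.
For this width the exponent is optimal up to the factor $\log\log s$ (Theorem~\ref{thm:hidden}).

\item \emph{The price depends only on the group.}
Up to a polynomial, making all semantic symmetries syntactic costs the size of an ordinary encoding plus the size of a smallest graph that models the group (Theorem~\ref{thm:price}).
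For groups of $n$ fully interchangeable rows of fixed length, this graph has either $\Theta(n)$ or $2^{\Theta(n)}$ vertices, and a simple criterion tells which (Theorem~\ref{thm:dichotomy}).

\item \emph{No small graph gadget enforces an even permutation.}
If the automorphism group of a graph has the alternating group $\Alt(k)$ as a quotient, then the graph has at least $2^{k/7}$ vertices (Theorem~\ref{thm:alt}).
\end{enumerate}
These results concern symmetry that is visible in a single formula or graph.
They do not say that the symmetries are hard to compute or to exploit by other means.

\xparagraph{Technique.}
All lower bounds come from Theorem~\ref{thm:main}.
For parity it says the following.
If a graph of subexponential size has automorphisms that permute $x_1,\dots,x_n$ and one that negates two of them, then it also has an automorphism that negates just one.

The difficulty is that a symmetry may extend to the rest of the graph in many ways.
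Hence the group that acts on the graph is an unknown extension of the group we care about.
We first use Babai's Unaffected Stabilizer Lemma \cite{Bab16} to find automorphisms that act only locally and normalize a Sylow subgroup of the kernel.
We then glue the missing automorphism together from words in conjugates of the double negation.
The words come from a non-commutative version of the designs that fool the Nullstellensatz proof system on the pigeonhole principle.

\xparagraph{Related Work.}
Lower bounds under symmetry assumptions are known for linear programs \cite{Yan91,ADF21} and for circuits \cite{AD17}.
Closest in spirit are the bound of Dawar and Wilsenach for determinant circuits that are symmetric under alternating groups \cite{DW22}, and that of Rossman for bounded-depth parity formulas that are invariant under even negations \cite{Ros19}.
For circuits and linear programs one can merge gates or variables until every symmetry has a unique extension \cite{AD17,ADF21}.
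This step is unavailable for encodings, because identifying existentially quantified Boolean variables changes the encoded function.
The size of encodings without a symmetry requirement is studied in \cite{EKMS22,PSH26,KPS26}.

On the side of graphs, Liebeck \cite{Lie83} proved that a graph whose automorphism group is \emph{isomorphic} to $\Alt(k)$ has exponentially many vertices.
Theorem~\ref{thm:alt} allows an arbitrary kernel, which is the relevant case for gadgets.
One cannot simply pass to a complement of the kernel, since there are non-split extensions by $\Alt(k)$ that act faithfully on $O(k^2)$ points \cite{GL19}.

Our use of supports is standard in the work above.
Commutative designs for the pigeonhole principle go back to \cite{BCEIP98}, and linear degree bounds to \cite{Raz98}.
Lemma~\ref{lem:connect} adapts the nerve arguments for chessboard and clique complexes of \cite{BLVZ94,Mes01}.
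The case of an abelian kernel is related to the stability bounds for FI-modules in \cite{CE17}, which guided our approach.

\section{Encodings, Graphs and Groups}\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$.
Permutations are composed from right to left, and logarithms are binary.

\xparagraph{SAT.}
A CNF formula $F$ is a set of clauses over a set of variables $\Var(F)$, with literals $\Lit(F)$.
Its \emph{width} is the largest number of literals in a clause, and its \emph{size} is $\|F\|:=|\Lit(F)|+|F|+\sum_{C\in F}|C|$.
We identify a complete assignment with its set of true literals.
Consider a permutation $\varphi$ of $\Lit(F)$ that commutes with negation.
It is a \emph{syntactic symmetry} if $\varphi(F)=F$, and a \emph{semantic symmetry} if it permutes the solutions of $F$.
As in \cite{And22}, the two groups are denoted by $\Aut_{\syn}(F)\le\Aut_{\sem}(F)$.

\xparagraph{Encodings.}
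A formula $F'$ is an \emph{encoding} of $F$ if $\Var(F)\subseteq\Var(F')$ and the solutions of $F$ are exactly the restrictions of the solutions of $F'$.

\begin{definition}[Displayed symmetry]
An encoding $F'$ of $F$ \emph{displays} a permutation of $\Lit(F)$ if that permutation is the restriction of some syntactic symmetry of $F'$.
The encoding is \emph{symmetry-preserving} if it displays every element of $\Aut_{\syn}(F)$.
It is \emph{symmetry-complete} if it displays every element of $\Aut_{\sem}(F)$.
\end{definition}

When no variables are added, being symmetry-preserving is the notion of \cite{And22}.
We do not ask that extensions be unique or that they can be chosen homomorphically, and auxiliary variables may be negated.
A syntactic symmetry of $F'$ that stabilizes $\Lit(F)$ permutes the solutions of $F'$, and hence their restrictions.
The displayed permutations therefore form a subgroup of $\Aut_{\sem}(F)$.

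\xparagraph{Graphs.}
A \emph{graph} $X=(V,c)$ is a finite set $V$ with a coloring $c$ of $V\times V$.
Its automorphisms are the permutations of $V$ that preserve $c$.
This includes simple, directed, vertex-colored and edge-colored graphs.
The \emph{model graph} of $F$ has the literals and clauses as vertices.
Its colors record the two kinds of vertices, complementary literals, and membership of literals in clauses.
It has at most $\|F\|$ vertices, and its automorphisms correspond to the syntactic symmetries of $F$.

We say that $X$ \emph{models} a group $\Gamma\le\Sym(\Omega)$ if $\Omega\subseteq V$ is invariant under $\Aut(X)$ and the group induced on $\Omega$ is exactly $\Gamma$.
Let $d(\Gamma)$ be the least number of vertices of such a graph.

\xparagraph{Permutation Groups.}
For $T\subseteq[n]$, we regard $\Alt(T)$ as the subgroup of $\Alt(n)$ that fixes all points outside $T$.
It is perfect if $|T|\ge5$.
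We write $G_v$ for the stabilizer of a point and $G_{(Y)}$ for the pointwise stabilizer of a set.
We need two known results.

\begin{lemma}[{\cite[Theorem 5.2A]{DM96}}]\label{lem:support}
Let $n$ be sufficiently large and let $H\le\Alt(n)$ have index at most $2^{0.3n}$.
Then there is an $H$-invariant set $S\subseteq[n]$ with $|S|\le n/18$ and $\Alt([n]\smallsetminus S)\le H$.
\end{lemma}

The cited theorem gives such a set with $|S|<r$ whenever $n$ is large, $r\le n/4$ and the index is below $\binom nr$.
We have taken $r=\lfloor n/18\rfloor+1$ and used that the binary entropy of $1/18$ exceeds $0.309$.
The set $S$ is unique, since its complement is the only orbit of $H$ with more than $n/2$ points.

\begin{lemma}[Unaffected Stabilizer Lemma \cite{Bab16}]\label{lem:babai}
Let $G\le\Sym(V)$ and let $\rho\colon G\to\Alt(k)$ be a surjective homomorphism, where $k>\max\{8,\,2+\log|V|\}$.
Call $v\in V$ \emph{unaffected} if $\rho(G_v)=\Alt(k)$, and let $U$ be the set of unaffected points.
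Then $\rho(G_{(U)})=\Alt(k)$.
\end{lemma}

\section{Graphs and Row Symmetry}\label{sec:main}
Let $\Delta$ be a non-empty finite set.
The \emph{rows} of $R=[n]\times\Delta$ are the sets $\{i\}\times\Delta$.
Each $\pi\in\Sym(n)$ defines a \emph{row permutation} $(i,\delta)\mapsto(\pi(i),\delta)$, which we call even if $\pi$ is even.
A tuple $(\beta_1,\dots,\beta_n)\in\Sym(\Delta)^n$ acts by $(i,\delta)\mapsto(i,\beta_i(\delta))$.
In the case of parity, row $i$ consists of $x_i$ and $\n{x_i}$.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$.
Let $X$ be a graph with fewer than $2^{0.3n}$ vertices whose vertex set $V$ contains $R=[n]\times\Delta$, and let $\beta\in\Sym(\Delta)$.
Suppose that every even row permutation extends to an automorphism of $X$, and that $(\beta,\beta^{-1},1,\dots,1)$ does so too.
Then $(\beta,1,\dots,1)$ extends to an automorphism of $X$.
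\end{theorem}

The proof takes up this section.
The hypothesis on $\beta$ passes to its powers, and the conclusion is closed under products.
Since $\beta$ is a product of powers of itself that have prime power order, we may assume that the order of $\beta$ is a power of a prime $p$.

Let $G$ be the group of automorphisms of $X$ that map rows to rows and induce an even permutation on the set of rows.
This action is a surjective homomorphism $\rho\colon G\to\Alt(n)$.
Let $K$ be its kernel.
Conjugating by an even row permutation, we obtain $\mu\in K$ that acts as $\beta$ on row $1$, as $\beta^{-1}$ on row $4$, and trivially on all other rows.
Replacing $\mu$ by its $p$-part does not change its action on $R$.
So we may assume that $\mu$ lies in a Sylow $p$-subgroup $P$ of $K$.

The idea is to let row $4$ copy the behavior of a row on which $\mu$ is trivial.
Conjugation cannot achieve this, since it only moves $\beta^{-1}$ to a different row.
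However, being an automorphism is a condition on pairs of vertices, and a pair of vertices depends on few rows.
From the point of view of one pair, there are always free rows to copy from.
Our task is to make these local choices agree.

\subsection{Local Automorphisms}
Put $t:=\lfloor n/18\rfloor$.
For a vertex $v$, the index of $\rho(G_v)$ in $\Alt(n)$ is at most $|V|$.
Let $\supp(v)$ be the set that Lemma~\ref{lem:support} assigns to $\rho(G_v)$.
Then $|\supp(v)|\le t$, and uniqueness gives
\[\supp(g(v))=\rho(g)(\supp(v))\qquad\text{for all }g\in G.\]
In particular, elements of $K$ do not change supports.
If $v$ lies in row $i$, then $G_v$ fixes this row and contains extensions of all even row permutations that fix $i$.
Hence $\supp(v)=\{i\}$.

\begin{lemma}\label{lem:local}
Let $T\subseteq[n]$ with $|T|\ge5$, and let $\pi\in\Alt(T)$.
There is $g\in G$ with $\rho(g)=\pi$ that normalizes $P$ and fixes every vertex whose support is disjoint from $T$.
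\end{lemma}
\begin{proof}
Let $S\subseteq[n]\smallsetminus T$ with $|S|\le t$, and let $Y_S$ be the set of vertices with support $S$.
Apply Lemma~\ref{lem:babai} to the group $\rho^{-1}(\Alt([n]\smallsetminus S))$ and its map onto $\Alt([n]\smallsetminus S)$.
This is allowed because $n-t>\max\{8,\,2+0.3n\}$.
By the definition of supports, every vertex of $Y_S$ is unaffected.
So every element of $\Alt([n]\smallsetminus S)$ has a preimage that fixes $Y_S$ pointwise.

Let $H:=\rho^{-1}(\Alt(T))$.
The set $Y_S$ is $H$-invariant, so $H_{(Y_S)}$ is normal in $H$.
We have just seen that it maps onto $\Alt(T)$.
If two normal subgroups $N,N'$ of $H$ map onto the perfect group $\Alt(T)$, then so does $[N,N']$, and hence so does $N\cap N'$.
Thus the intersection of all the groups $H_{(Y_S)}$ maps onto $\Alt(T)$.
This gives $h\in G$ with $\rho(h)=\pi$ that fixes $Y:=\bigcup_S Y_S$ pointwise.

It remains to take care of $P$.
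The set $Y$ is $K$-invariant, so $K_{(Y)}$ is normal in $K$.
For $x\in P$, the element $hxh^{-1}\in K$ agrees with $x$ on $Y$.
Therefore both $P$ and $hPh^{-1}$ are Sylow $p$-subgroups of $K_{(Y)}P$.
By Sylow's theorem, $hPh^{-1}=\kappa P\kappa^{-1}$ for some $\kappa\in K_{(Y)}$.
Take $g:=\kappa^{-1}h$.
\end{proof}

\xparagraph{Blocks.}
To obtain automorphisms that behave like transpositions, we group the rows in threes.
Let $m:=\lfloor n/3\rfloor$, so that $m\ge6t$.
For $a\in[m]$, \emph{block} $a$ consists of the rows $3a-2$, $3a-1$ and $3a$.
At most two rows belong to no block.
Let $\bl(v)\subseteq[m]$ be the set of blocks that meet $\supp(v)$.
Then $|\bl(v)|\le t$.
For $S\subseteq[m]$, we define the $K$-invariant set
\[V[S]:=\{v\in V\mid \bl(v)\subseteq S\}.\]

For distinct $a,z\in[m]$, some even permutation of their six rows exchanges the two blocks.
Lemma~\ref{lem:local} lifts it to an element $\tau_{az}\in G$ that normalizes $P$ and has the following properties:
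\begin{enumerate}
\item[(T1)] $\bl(\tau_{az}(v))$ is the image of $\bl(v)$ under the transposition $(a\ z)$.
\item[(T2)] $\tau_{az}(v)=v$ whenever $\bl(v)\cap\{a,z\}=\emptyset$.
\end{enumerate}
We do not assume that the elements $\tau_{az}$ satisfy any relations.

\subsection{Schedules}
Since the $\tau_{az}$ need not commute, we have to record the order in which they are applied.

A \emph{move} is a triple $(a,z,\theta)$ with \emph{source} $a\in[m]$, \emph{target} $z\in[m]\smallsetminus\{a\}$ and \emph{time} $\theta\in\Z$.
Two moves $(a,z,\theta)$ and $(a',z',\theta')$ are \emph{consistent} if
\[a\ne a',\qquad z\ne z',\qquad z=a'\Rightarrow\theta'<\theta,\qquad z'=a\Rightarrow\theta<\theta'.\]
A \emph{schedule} for $S\subseteq[m]$ is a set of pairwise consistent moves whose set of sources is $S$.
Let $I(S)$ be the set of these schedules.
For $U\subseteq S$ and $\sigma\in I(S)$, the restriction $\sigma|_U\in I(U)$ keeps the moves with source in $U$.
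The set $I(\emptyset)$ contains only the empty schedule.

Sort the moves of $\sigma$ by time, breaking ties by source.
If the result is $(a_1,z_1,\theta_1),\dots,(a_s,z_s,\theta_s)$, we put
\[g_\sigma:=\tau_{a_sz_s}\cdots\tau_{a_1z_1}\qquad\text{and}\qquad\mu_\sigma:=g_\sigma^{-1}\mu g_\sigma.\]
As $g_\sigma$ normalizes $P$, we have $\mu_\sigma\in P$.

\begin{lemma}\label{lem:schedule}
Let $\sigma\in I(S)$, $U\subseteq S$ and $\sigma':=\sigma|_U$.
Then $\mu_\sigma$ and $\mu_{\sigma'}$ agree on $V[U]$.
\end{lemma}
\begin{proof}
Place a token on every $a\in S$ and perform the moves in order, each taking its token from its source to its target.
When $(a,z,\theta)$ is performed, no other token is on $z$: no other move has target $z$, and a token that started on $z$ has already left.
No other token is on $a$ either, because a move with target $a$ comes later.
So the transposition $(a\ z)$ moves this one token only.

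Let $v\in V[U]$ and apply the factors of $g_\sigma$ to $v$ one at a time.
By (T1), the blocks of the current vertex are always among the current positions of the tokens from $U$.
By (T2), a move with source outside $U$ therefore fixes the current vertex.
Hence $g_\sigma$ and $g_{\sigma'}$ agree on $V[U]$.

Now let $u:=\mu_{\sigma'}(v)$.
It lies in $V[U]$, since $\mu_{\sigma'}\in K$.
Thus $g_\sigma(u)=g_{\sigma'}(u)=\mu g_{\sigma'}(v)=\mu g_\sigma(v)$, which says that $u=\mu_\sigma(v)$.
\end{proof}

\subsection{Compatible Words}
We would like to choose one schedule for every small set $S$, in a way that respects restriction.
For the targets we need, the pigeonhole principle forbids this.
We show that it becomes possible when schedules are replaced by words in schedules, taken in a nilpotent group.

\begin{definition}[Extendable system]
A \emph{system} $A$ consists of a group $A(S)$ for each $S\subseteq[m]$ with $|S|\le2t$, together with restriction homomorphisms $x\mapsto x|_U$ from $A(S)$ to $A(U)$ for $U\subseteq S$ that compose in the obvious way.
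A family of elements $x_U\in A(U)$ is \emph{compatible} if $x_U|_{U'}=x_{U'}$ for all of its indices $U'\subseteq U$.
The system is \emph{extendable} if, for every $S$ and every compatible family $(x_U)_{U\subsetneq S}$, some $x\in A(S)$ satisfies $x|_U=x_U$ for all $U\subsetneq S$.
\end{definition}

\xparagraph{Abelian Groups.}
We first treat the free abelian groups $\Z[I(S)]$, where extendability is a statement about homology.
We use reduced simplicial homology over $\Z$.
Thus $\rH_{-1}$ vanishes exactly if the complex has a vertex, and $\rH_j$ always vanishes for $j<-1$.

\begin{lemma}\label{lem:connect}
Consider a simple, possibly infinite, $s$-partite graph with parts $Y_1,\dots,Y_s$, where $s\ge1$.
Let $r\ge0$.
Suppose that for each $i$, every set of at most $r$ vertices outside $Y_i$ has a common neighbor in $Y_i$.
Then the clique complex of the graph has $\rH_j=0$ for all $j\le\min\{s-2,\ r/2-1\}$.
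\end{lemma}
\begin{proof}
We use the following consequence of the Mayer--Vietoris sequence, obtained by induction on the number of subcomplexes.
A finite union of subcomplexes has $\rH_j=0$ if, for all $q\ge1$, every intersection of $q$ of them has $\rH_{j-q+1}=0$.

We proceed by induction on $s$.
The hypothesis for the empty set says that all parts are non-empty, which settles $j<0$.
So let $j\ge0$.
Then $s\ge2$ and $r\ge2j+2$.
A clique with $j+1$ vertices contains a vertex of $Y_s$ or has a common neighbor in $Y_s$.
Hence every $j$-cycle lies in a finite union of closed stars of vertices of $Y_s$.
It suffices to check the criterion for these stars.

A single star is a cone.
For $q>j+2$ there is nothing to check.
Let $2\le q\le j+2$, so that $q\le r$.
The intersection of $q$ stars is the clique complex of the common neighborhood of their centers.
This graph is $(s-1)$-partite and satisfies the hypothesis with $r-q$ in place of $r$.
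Since
\[j-q+1\le s-3\qquad\text{and}\qquad j-q+1\le r/2-q\le(r-q)/2-1,\]
the induction hypothesis applies.
\end{proof}

\begin{lemma}\label{lem:abelian}
The system $A(S):=\Z[I(S)]$ is extendable.
\end{lemma}
\begin{proof}
The case $S=\emptyset$ is trivial.
Let $S=\{a_1<\dots<a_s\}$ with $1\le s\le2t$.
Let $Y_i$ be the set of moves with source $a_i$, and join two moves if they are consistent.
Take at most $2s-2$ moves outside $Y_i$.
Since $m\ge6t\ge3s$, some $z\in[m]$ is neither in $S$ nor the target of one of them.
If $\theta$ is smaller than all their times, then $(a_i,z,\theta)$ is consistent with each of them.
By Lemma~\ref{lem:connect} with $r=2s-2$, the clique complex has $\rH_{s-2}=0$.

The simplices of this complex are the schedules for subsets of $S$.
Orient them by the order of their sources.
The group of $j$-chains is then the direct sum of the $A(U)$ with $U\subseteq S$ and $|U|=j+1$.
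The boundary map is the alternating sum of the restrictions that drop one source.

Given a compatible family $(x_U)_{U\subsetneq S}$, consider the chain $\sum_i(-1)^{i-1}x_{S\smallsetminus\{a_i\}}$.
In its boundary, every $x_{S\smallsetminus\{a_i,a_j\}}$ occurs twice with opposite signs.
So the chain is an $(s-2)$-cycle, and hence the boundary of some $x\in A(S)$.
Comparing summands gives $x|_{S\smallsetminus\{a_i\}}=x_{S\smallsetminus\{a_i\}}$ for all $i$.
The remaining equations follow by restricting further.
\end{proof}

\xparagraph{Nilpotent Groups.}
Let $W(S)$ be the free group on $I(S)$, with lower central series $W(S)=\gamma_1W(S)\ge\gamma_2W(S)\ge\cdots$.
Restriction of schedules turns the quotients
\[Q_j(S):=W(S)/\gamma_{j+1}W(S)\]
into a system.
We use the Magnus--Witt theorem \cite[Chapter II, \S5]{Bou89}: the graded Lie ring $\bigoplus_j\gamma_jW/\gamma_{j+1}W$ of a free group $W$ is the free Lie ring on the free abelian group $W/\gamma_2W$.
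In particular, it is free on any basis of that abelian group.

\begin{lemma}\label{lem:nilpotent}
The system $Q_j$ is extendable for every $j\ge0$.
\end{lemma}
\begin{proof}
Call a system of abelian groups \emph{split} if it is isomorphic to one of the form $S\mapsto\bigoplus_{T\subseteq S}B_T$, with the projections as restrictions.
In a split system, a compatible family on the proper subsets of $S$ is the same as an element of $\bigoplus_{T\subsetneq S}B_T$.
So split systems are extendable.

\textit{(The system $A$ of Lemma~\ref{lem:abelian} is split.)}
We construct the decomposition, with free abelian groups $B_T$, by induction on $|S|$.
Assume that it is given on the proper subsets of $S$.
The compatible families on these subsets form the free abelian group $\bigoplus_{T\subsetneq S}B_T$.
By Lemma~\ref{lem:abelian}, restriction maps $A(S)$ onto this group.
The surjection splits, and its kernel $B_S$ is free abelian as a subgroup of $A(S)$.
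This extends the decomposition to $S$.

\textit{(The systems $L_j:=\gamma_jW/\gamma_{j+1}W$ are split.)}
Choose a basis of each $B_T$, and say that its elements have \emph{type} $T$.
By the Magnus--Witt theorem, $\bigoplus_jL_j(S)$ is the free Lie ring on the basis elements whose type is contained in $S$.
Restriction to $U$ is the homomorphism of Lie rings that keeps the generators with type contained in $U$ and sends the others to zero.
A free Lie ring is the direct sum of its multihomogeneous components.
Let $C_T$ be the sum of those components of total degree $j$ for which the types of the occurring generators have union $T$.
Then $L_j(S)=\bigoplus_{T\subseteq S}C_T$, and the restrictions are the projections.

\textit{(Induction on $j$.)}
The system $Q_0$ is trivial.
Let $j\ge1$ and let $(x_U)_{U\subsetneq S}$ be compatible in $Q_j$.
Its image in $Q_{j-1}$ extends to $S$.
Lift such an extension to $y\in Q_j(S)$.
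The elements $(y|_U)^{-1}x_U$ form a compatible family in the kernel $L_j$ of $Q_j\to Q_{j-1}$.
As $L_j$ is split, they are the restrictions of some $z\in L_j(S)$.
Then $x:=yz$ satisfies $x|_U=x_U$ for all $U\subsetneq S$.
\end{proof}

\subsection{Assembling the Automorphism}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The finite $p$-group $P$ is nilpotent, say of class at most $j$, where $j\ge1$.
Hence $\sigma\mapsto\mu_\sigma$ extends to a homomorphism $\Phi_S\colon Q_j(S)\to P$.
For $U\subseteq S$ and $w\in Q_j(S)$,
\begin{equation}\label{eq:agree}
\Phi_S(w)\text{ and }\Phi_U(w|_U)\text{ agree on }V[U].
\end{equation}
Indeed, $V[U]$ is $P$-invariant, so both sides define homomorphisms from $Q_j(S)$ to $\Sym(V[U])$.
By Lemma~\ref{lem:schedule}, they coincide on the generators.

We now choose a compatible family $w_S\in Q_j(S)$ for all $S$ with $|S|\le2t$.
Let $w_\emptyset$ be the generator given by the empty schedule.
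Let $w_{\{3\}}$ be the generator given by the move $(3,1,0)$.
For $a\ne3$, let $w_{\{a\}}$ be the generator given by the move $(a,3,0)$.
These choices are compatible.
Lemma~\ref{lem:nilpotent} extends them to all larger sets, in order of increasing size.
Define
\[\lambda(v):=\Phi_{\bl(v)}(w_{\bl(v)})(v)\qquad\text{for }v\in V.\]

Let $u,v\in V$ and $S:=\bl(u)\cup\bl(v)$.
Then $|S|\le2t$.
By \eqref{eq:agree}, the map $\lambda$ agrees on both $u$ and $v$ with the automorphism $\Phi_S(w_S)$.
Thus $\lambda$ is injective and preserves the color of every pair, so it is an automorphism of $X$.

Recall that $\mu$ acts trivially on all rows outside blocks $1$ and $2$.
On a row that belongs to no block, $\lambda$ acts as $\mu$, hence trivially.
On the rows of a block $a\ne3$, it acts as $\tau_{a3}^{-1}\mu\tau_{a3}$, again trivially.
On the rows of block $3$, it acts as $\tau_{31}^{-1}\mu\tau_{31}$.
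Therefore $\tau_{31}\lambda\tau_{31}^{-1}$ acts as $\mu$ on rows $1,2,3$ and trivially on all other rows.
It extends $(\beta,1,\dots,1)$.
\end{proof}

\section{Encodings and Symmetry}\label{sec:encodings}
We now return to formulas.
Applied to model graphs, Theorem~\ref{thm:main} says that a small formula with the symmetries of parity cannot constrain the variables in question at all, unless it is unsatisfiable.

\begin{corollary}\label{cor:trivial}
Let $n\ge n_0$, and let $F$ be a CNF formula with $\|F\|<2^{0.3n}$ whose variables include $x_1,\dots,x_n$.
Suppose that the even permutations of $x_1,\dots,x_n$ extend to syntactic symmetries of $F$, and that so does the map that negates $x_1,x_2$ and fixes $x_3,\dots,x_n$.
If $F$ is satisfiable, then every assignment of $x_1,\dots,x_n$ extends to a solution.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the model graph of $F$, with rows $\{x_i,\n{x_i}\}$.
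We obtain a syntactic symmetry that negates $x_1$ and fixes $x_2,\dots,x_n$.
Products of its conjugates negate any desired subset of the $x_i$, and they map solutions to solutions.
\end{proof}

\subsection{Preserving Symmetry}
Let $\XOR_n$ be the direct encoding of $x_1\oplus\dots\oplus x_n=0$, with one clause for each assignment of odd parity.
Its syntactic and semantic groups coincide.
They consist of the products of a permutation of the variables and an \emph{even negation}, which negates an even number of variables.

The chain encoding has the constraints $z_i=z_{i-1}\oplus x_i$ for $i\in[n]$, where $z_0$ and $z_n$ stand for the constant $0$.
It has size $O(n)$.
It displays each even negation, by negating $z_i$ whenever an odd number of $x_1,\dots,x_i$ are negated.
So adding variables can shrink $\XOR_n$ to logarithmic size.
A symmetry-preserving transformation cannot shrink it below a fixed power of its size.

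\begin{theorem}\label{thm:xor}
Let $n$ be sufficiently large and let $F$ be an encoding of $\XOR_n$.
\begin{enumerate}
\item If $F$ is symmetry-preserving, then $\|F\|\ge2^{0.3n}$.
\item If $\|F\|<2^{n/4}$, then $F$ displays at most a $2^{-n/4}$ fraction of the symmetries of $\XOR_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is immediate from Corollary~\ref{cor:trivial}.

For the second, suppose that the displayed subgroup $H$ has index less than $2^{n/4}$.
Its image in $\Sym(n)$ meets $\Alt(n)$ in a subgroup of index less than $2^{n/4}$.
By Lemma~\ref{lem:support}, the image contains $\Alt(U)$ for a set $U$ with $|U|\ge17n/18$.

View negations as vectors in $\{0,1\}^n$.
The group $H$ contains more than $2^{3n/4-1}$ of them, while at most $2^{n/18+1}$ vectors are constant on $U$.
So $H$ contains a negation $e$ that is not constant on some three points of $U$.
Let $h\in H$ induce a $3$-cycle on these points.
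Then $heh^{-1}e$ negates exactly two of them.
By conjugating and multiplying, $H$ contains all even negations inside $U$.

Next take two elements of $H$ that induce $\pi,\pi'\in\Alt(U)$.
Their commutator fixes all literals with index outside $U$.
It is therefore the product of the variable permutation $[\pi,\pi']$ and an even negation inside $U$.
Hence $H$ contains the variable permutation $[\pi,\pi']$ itself.
Since $\Alt(U)$ is perfect, $H$ contains all even permutations of the variables in $U$.

In the model graph of $F$, give each literal $x_i,\n{x_i}$ with $i\notin U$ its own color.
This graph has fewer than $2^{n/4}\le2^{0.3|U|}$ vertices and satisfies the hypothesis of Theorem~\ref{thm:main} for the rows in $U$.
So $F$ displays the negation of a single variable.
This is not a semantic symmetry of $\XOR_n$, a contradiction.
\end{proof}

Theorem~\ref{thm:main} does not depend on where the graph comes from.
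It gives $d(\Aut_{\sem}(\XOR_n))\ge2^{0.3n}$ directly.
Thus a solver with native parity constraints, such as \textsc{cryptominisat} \cite{SNC09}, cannot avoid the bound by designing a special graph gadget for them.

\subsection{Uncovering Hidden Symmetry}
In the chain encoding, the permutations of the $x_i$ are symmetries only after the auxiliary variables have been eliminated.
We now give small formulas whose own semantic symmetries are expensive to display.

\begin{theorem}\label{thm:hidden}
The following hold, with absolute implied constants.
\begin{enumerate}
\item Every CNF formula of size $s$ and width $w\ge1$ has a symmetry-complete encoding of size $s^{O(w)}$.
\item For every $w\ge3$ there are CNF formulas of width $w$ and arbitrarily large size $s$ whose symmetry-complete encodings all have size $s^{\Omega(w/\log w)}$.
\item There are CNF formulas of arbitrarily large size $s$ and width $O(\log s)$ whose symmetry-complete encodings all have size $s^{\Omega(\log s/\log\log s)}$.
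\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim, take all implied clauses with at most $w$ literals, as in \cite{BHRV02}.
This formula is equivalent to the given one, and every semantic symmetry permutes its clauses.

For the lower bounds, let $n=w\ell\ge n_0$ and partition $[n]$ into sets $T_1,\dots,T_w$ of size $\ell$.
The formula $F_{w,\ell}$ has a variable $y_T$ for every non-empty $T\subseteq[n]$ with $|T|\le\ell$.
We write $x_i$ for $y_{\{i\}}$.
Its clauses are the direct encodings of
\[y_T=y_{T\smallsetminus\{\max T\}}\oplus x_{\max T}\quad(2\le|T|\le\ell)\qquad\text{and}\qquad y_{T_1}\oplus\dots\oplus y_{T_w}=0.\]
It has width $w$ and size $s=O((ew)^\ell+w2^w)$.

The solutions of $F_{w,\ell}$ are the assignments in which $x_1\oplus\dots\oplus x_n=0$ and $y_T=\bigoplus_{i\in T}x_i$ for all $T$.
This description does not mention the partition.
So $y_T\mapsto y_{\pi(T)}$ is a semantic symmetry for every $\pi\in\Sym(n)$.
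Negating every $y_T$ with $|T\cap\{1,2\}|=1$ is a semantic symmetry as well.
A symmetry-complete encoding displays all of these and is satisfiable, but it has no solution in which $x_1,\dots,x_n$ have odd parity.
By Corollary~\ref{cor:trivial}, its size is at least $2^{0.3w\ell}$.

If $\ell\ge w/\log w$, then $\log s=O(\ell\log w)$, and the bound is $s^{\Omega(w/\log w)}$.
Fixing $w$ and letting $\ell$ grow gives the second claim.
For the third, take $\ell=\lceil w/\log w\rceil$ and let $w$ grow.
Then $s=2^{\Theta(w)}$.
\end{proof}

Consequently, no preprocessor that outputs an encoding of polynomial size can uncover all hidden symmetry.
This holds regardless of its running time.

\subsection{The Price of a Group}
The lower bounds above used little about the formulas other than their groups.
The next theorem explains why.
Its upper bound is the ordering trick from the introduction, with an automorphism guessed in place of an ordering.

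\begin{theorem}\label{thm:price}
Let $F$ have an encoding of size $s$, and let $\Gamma\le\Aut_{\sem}(F)$.
Then $F$ has an encoding of size $s+O(d(\Gamma)^4)$ that displays every element of $\Gamma$.
Conversely, every symmetry-complete encoding of $F$ has size at least $d(\Aut_{\sem}(F))$.
\end{theorem}
\begin{proof}
Let $X=(V,c)$ be a smallest graph that models $\Gamma$.
We may assume that no color occurs both on and off the diagonal.
Take a copy of the given encoding on fresh variables, and write $l'$ for the copy of $l\in\Lit(F)$.
Add a variable $p_{uv}$ for all $u,v\in V$, and add the clauses
\begin{align*}
&\textstyle\bigvee_{v\in V}p_{uv} &&\text{for }u\in V,\\
&\n{p_{u_1v_1}}\vee\n{p_{u_2v_2}} &&\text{whenever }c(u_1,u_2)\ne c(v_1,v_2),\\
&\n{p_{kl}}\vee\n{k}\vee l' &&\text{for }k,l\in\Lit(F).
\end{align*}
The first two lines say that the $p_{uv}$ describe an automorphism $h$ of $X$.
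The third says that the assignment of the copied variables is the image under $h$ of the assignment of $\Var(F)$.
Since $h$ induces a semantic symmetry of $F$, the result is an encoding of $F$.
For $g\in\Aut(X)$, map each $k\in\Lit(F)$ to $g(k)$, map $p_{uv}$ to $p_{g(u)v}$, and fix the copy.
This permutes the clauses in each line, so every element of $\Gamma$ is displayed.

For the converse, take the model graph of a symmetry-complete encoding and mark the vertices in $\Lit(F)$ with one new color.
This graph models $\Aut_{\sem}(F)$.
\end{proof}

The group of all permutations of $n$ variables is modeled by a graph on the $2n$ literals.
This gives the second row of Table~\ref{tab:xor}.

\xparagraph{Interchangeable Rows.}
Symmetry breaking tools search specifically for interchangeable rows \cite{DBBD16}.
For rows of fixed length, Theorem~\ref{thm:main} describes the only obstacle to a small graph.
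Call $\Gamma\le\Sym([n]\times\Delta)$ a \emph{row group} if it maps rows to rows and contains all row permutations.
Call it \emph{local} if, for all $\beta\in\Sym(\Delta)$,
\[(\beta,\beta^{-1},1,\dots,1)\in\Gamma\quad\Longrightarrow\quad(\beta,1,\dots,1)\in\Gamma.\]

\begin{theorem}\label{thm:dichotomy}
Fix $\Delta$, and let $\Gamma$ be a row group on $[n]\times\Delta$ with $n\ge n_0$.
If $\Gamma$ is local, then $d(\Gamma)=\Theta(n)$.
Otherwise, $2^{0.3n}\le d(\Gamma)\le2^{O(n)}$.
The implied constants depend only on $|\Delta|$.
\end{theorem}
\begin{proof}
Let $R=[n]\times\Delta$ and $B:=\Gamma\cap\Sym(\Delta)^n$.
Then $\Gamma$ is generated by $B$ and the row permutations.
In both graphs below, the different kinds of vertices receive different colors.

\textit{(Non-local groups.)}
The lower bound is Theorem~\ref{thm:main}.
For the upper bound, mark the pairs of $R$ that lie in the same row, and add a vertex for every $b\in B$.
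Join $b$ to $(i,b_i(\delta))$ in color $\delta$, for all $i$ and $\delta$.
The group $B$ acts on the new vertices by left multiplication, and row permutations act by permuting coordinates.
So all of $\Gamma$ extends.
Conversely, after composing with a row permutation, any automorphism acts on $R$ as some $h\in\Sym(\Delta)^n$.
It must map the vertex $1\in B$ to a vertex equal to $h$, so $h\in B$.
The graph has at most $n|\Delta|+(|\Delta|!)^n$ vertices.

\textit{(Local groups.)}
Let $L$ be the projection of $B$ to one coordinate, and let $M:=\{\beta\mid(\beta,1,\dots,1)\in B\}$.
Neither group depends on the choice of coordinate, $M$ is normal in $L$, and $M^n\le B$.
Let $b\in B$, and let $b'\in B$ arise by swapping coordinates $i$ and $j$.
Then $bb'^{-1}$ has the mutually inverse entries $b_ib_j^{-1}$ and $b_jb_i^{-1}$, and all its other entries are trivial.
By locality, $b_ib_j^{-1}\in M$.
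Together with $M^n\le B$, this shows that
\[B=\{b\in L^n\mid b_1M=\dots=b_nM\}.\]

Add to $R$ a vertex $[i,\beta]$ for all $i\in[n]$ and $\beta\in L$, and a vertex for each coset in $L/M$.
Join $[i,\beta]$ to $(i,\beta(\delta))$ in color $\delta$, and to $\beta M$ in a further color.
Row permutations clearly extend.
An element $b\in B$ extends by $[i,\beta]\mapsto[i,b_i\beta]$ and $\beta M\mapsto b_1\beta M$.
Conversely, every automorphism maps rows to rows, since the rows are the neighborhoods in $R$ of the vertices $[i,\beta]$.
After composing with a row permutation, it acts on $R$ as some $h\in\Sym(\Delta)^n$.
It must map $[i,1]$ to $[i,h_i]$, so $h_i\in L$.
It must then map $M$ to $h_iM$ for every $i$, so $h\in B$.
The graph has $O(n)$ vertices, and trivially $d(\Gamma)\ge n$.
\end{proof}

Suppose that the semantic group of a formula is a row group with rows of fixed length.
By Theorem~\ref{thm:price}, displaying it adds only $O(n^4)$ to the size of an encoding if the group is local, and requires exponential size otherwise.

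\xparagraph{Alternating Quotients.}
Our last consequence no longer refers to a distinguished set of vertices.

\begin{theorem}\label{thm:alt}
Let $k$ be sufficiently large.
If $\Aut(X)$ has a quotient isomorphic to $\Alt(k)$, then $X$ has at least $2^{k/7}$ vertices.
\end{theorem}
\begin{proof}
Let $V$ be the vertex set of $X$, let $G:=\Aut(X)$, and let $\psi\colon G\to\Alt(k)$ be surjective.
Suppose that $|V|<2^{k/7}$.
Let $G$ act on the disjoint union of $V$ and $[k]$, using $\psi$ on $[k]$.
Let $X'$ be the graph on this set in which each pair is colored by its $G$-orbit.

Put $n:=\lfloor k/2\rfloor$ and use the sets $\{2i-1,2i\}$ as rows.
The even row permutations and $(1\ 2)(3\ 4)$ lie in $\Alt(k)$, so they extend to automorphisms of $X'$.
Moreover, $X'$ has fewer than $2^{0.3n}$ vertices.
By Theorem~\ref{thm:main}, some automorphism $\lambda$ of $X'$ acts on $[2n]$ as $(1\ 2)$.
It preserves the $G$-orbits on points and pairs.
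So it acts on $[k]$ as $(1\ 2)$, and on $V$ as some $g\in G$.
Then $g^{-1}\lambda$ fixes $V$ pointwise and is odd on $[k]$.
In particular, it maps some $i\in[k]$ to some $j\ne i$.

For every $v\in V$, the pairs $(v,i)$ and $(v,j)$ thus have the same color, so $i$ and $j$ lie in the same orbit of $\psi(G_v)$.
Lying in the same orbit of $\psi(G_v)$ for all $v$ is an $\Alt(k)$-invariant equivalence relation on $[k]$.
By primitivity it has a single class, so every $\psi(G_v)$ is transitive.
Its index is at most $|V|$, and Lemma~\ref{lem:support} gives $\psi(G_v)=\Alt(k)$.
Hence all of $V$ is unaffected.
By Lemma~\ref{lem:babai}, the trivial group $G_{(V)}$ maps onto $\Alt(k)$, a contradiction.
\end{proof}

\section{Conclusion and Future Work}
A preprocessor that adds variables sometimes has to choose between compressing a formula and keeping its symmetry.
For a single parity constraint, the gap between the two options is exponential.
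Hidden symmetry, too, cannot always be made syntactic within polynomial size.
The cause lies in the graphs used for detection: some natural groups are not modeled by any small graph.

This supports the application-specific view of symmetry detection taken in \cite{And22}.
A tool that is meant to find all symmetries of long parity constraints cannot read them off one small graph.
It has to combine several sources, for instance graph automorphisms for permutations and linear algebra for negations, or carry generators through preprocessing separately from the formula.

Two questions remain open.
First, our nearly matching bounds for hidden symmetry concern formulas of at most logarithmic width.
Does every CNF formula, of any width, have a symmetry-complete encoding of quasi-polynomial size?
Second, all our lower bounds rely on a large alternating group.
Is $d(\Gamma)$ quasi-polynomial in the degree for every solvable permutation group $\Gamma$?

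\end{document}
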